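# Strong Mixing of Block Likelihood Ratio Statistics under Power-Law Correlation, with Applications to Fractional Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The block independent likelihood ratio test (BILT) is justified, for fixed sample size and growing dimension, by assuming that its blockwise statistics are strongly mixing at a summable rate. We ask what this assumption requires of the covariance matrix. We work under the null hypothesis, with stationary Gaussian data whose covariance is a nondegenerate finite-range part plus a convex tail asymptotic to $\lambda k^{-a}$. The assumption holds if and only if $a>1$. In that range the mixing coefficients of the statistics are $r^{1-2a+o(1)}$, whereas those of the data are at least of order $r^{1-a}$. For $1/2<a\le1$ and bounded $\lambda$, whether the statistics mix at all depends on the amplitude $\lambda$. They do when $\lambda^2/(2a-1)^3$ is small, and they do not when $\lambda^2/(2a-1)$ is large. In particular, for fractional Gaussian noise with Hurst index slightly below $3/4$, neither the block statistics nor the squared observations are strongly mixing, although both obey the ordinary central limit theorem.

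## 1 Introduction

Consider two independent samples
$$X_1,\dots,X_{n_1}\sim N_p(\mu_1,\Sigma),\qquad Y_1,\dots,Y_{n_2}\sim N_p(\mu_2,\Sigma),$$
and the hypothesis $H_0:\mu_1=\mu_2$. When $p$ far exceeds $N=n_1+n_2$, a common strategy is to add up low-dimensional statistics. Gregory et al. (2015) add squared $t$ statistics, and the diagonal likelihood ratio test (DLRT) of Hu et al. (2019) adds logarithmic transforms of them. The BILT of Shin et al. (2026) does the same with Hotelling statistics of consecutive blocks. All three tests rely on a strong mixing assumption placed on the summands. The model, however, is specified through $\Sigma$. Which covariances make the block statistics mixing, and at what rate?

Two lines of work bear on this question. The first is the mixing theory of Gaussian sequences (Kolmogorov and Rozanov, 1960; Bradley, 2005), whose bounds pass to every function of the data. For correlations of order $k^{-a}$, this route cannot give a rate better than $r^{1-a}$, and it gives nothing when $a<1$.

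The second is the theory of Gaussian subordination. The block statistics are even functions of the data, so they satisfy the central limit theorem whenever $a>1/2$ (Breuer and Major, 1983; Arcones, 1994). For $a<1/2$, Rosenblatt (1961) showed that a squared Gaussian sequence is not strongly mixing. Bai and Taqqu (2016) showed that a short-range dependent function of a Gaussian sequence can also fail to mix, because a further transformation of it may be long-range dependent. That mechanism is absent here when $a>1/2$, since every square-integrable function of finitely many block statistics has summable autocovariances. One might therefore expect mixing to hold exactly when $a>1/2$.

In this paper, we show that this expectation is wrong, and we determine when the assumptions of BILT hold. Our results concern the null hypothesis, fixed sample and block sizes, and the covariance class of Section 3.1, whose tail is $\lambda k^{-a}$.

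- For $a>1$, the mixing coefficients of the block statistics are $r^{1-2a+o(1)}$. The same rate holds for $1/2<a\le1$ if $\lambda^2\le c_0(2a-1)^3$.
- If $a\le 1/2+c_1\lambda^2$, the block statistics are not strongly mixing. Thus every amplitude admits non-mixing exponents inside the Breuer–Major range, and near $a=1/2$ the exponent alone does not decide the question.
- The two regularity conditions of Shin et al. (2026) hold together if and only if $a>1$.
- Squared fractional Gaussian noise is not strongly mixing for Hurst indices slightly below $3/4$, although it is for indices slightly above $1/2$.

The upper bound uses the information-percolation inequality of Abbe and Boix-Adserà (2020); see also Polyanskiy and Wu (2020). The non-mixing result comes from a renormalization of test statistics. Its quadratic correction resembles the change of measure that Giacomin et al. (2010) use for marginally relevant disorder. Nahum and Jacobsen (2025) study related transitions for partially observed critical fields by non-rigorous methods.

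**Outline.** Section 2 recalls BILT and its regularity conditions. Section 3 states the results, Section 4 applies them to two examples, and Section 5 concludes. The theorems are proved in the appendices.

## 2 Preliminary

Fix a block size $b\ge1$ and a total sample size $N\ge b+3$, and let $p=Kb$. Let $A_k$ be Hotelling's two-sample statistic for the $k$th block of $b$ consecutive variables. The BILT statistic is
$$T_{\rm BILT}=\sum_{k=1}^K U_k,\qquad U_k=N\log\Big(1+\frac{A_k}{N-2}\Big),$$
and $b=1$ gives DLRT.

Throughout, $H_0$ holds and $\Sigma_{ij}=\rho(i-j)$. Put $n=N-1$. An orthogonal change of the observations produces $n$ independent $N_p(0,\Sigma)$ rows. The first is the scaled mean difference, and the others determine the pooled covariance matrix. Extend these rows to a stationary array $Z=(Z(i))_{i\in\mathbb Z}$ with columns $Z(i)\in\mathbb R^n$, and let $Z_k$ be its $k$th $n\times b$ block. Then
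$$\xi_k:=1-e^{-U_k/N}$$
is the $(1,1)$ entry of the projection onto the column space of $Z_k$. In particular, $U_k$ is an even function of $Z_k$.

Let $\alpha(r)$ be the strong mixing coefficient between $(U_k)_{k\le0}$ and $(U_k)_{k\ge r}$. Let $\beta(r)\ge\alpha(r)$ be the total variation distance between their joint law and the product of their laws. For a stationary sequence, the conditions of Shin et al. (2026) read:

- **(C1′)** $\alpha(r)\to0$ as $r\to\infty$.
- **(C2′)** $\sum_r\alpha(r)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$.

**Theorem 1** (Theorem 3 in Shin et al., 2026). *Under (C1′) and (C2′), $K^{-1/2}(T_{\rm BILT}-K\,\mathbb EU_1)$ converges in law to $N(0,\tau^2)$ as $K\to\infty$, where $\tau^2=\sum_{l\in\mathbb Z}\operatorname{Cov}(U_0,U_l)$.*

## 3 Main Results

### 3.1 Covariance model

Fix a constant $M$, which we may take to be a multiple of $b$.

**(A)** For some $a>0$ and $0<\lambda\le M$,
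$$\rho(k)=\rho_0(k)+\lambda\sum_{s\ge2}\nu_s\Big(1-\frac{|k|}{s}\Big)_+,\qquad \nu_s\ge0,\qquad \Big|\frac{\nu_s\,s^{a+1}}{a(a+1)}-1\Big|\le\frac Ms .$$
Here $\rho_0(k)=0$ for $|k|\ge M$, and $M^{-1}\le\sum_k\rho_0(k)e^{\mathrm ik\omega}\le M$ for all $\omega$.

The sum is Pólya's representation of a convex sequence, and it gives $\rho(k)=\lambda k^{-a}\{1+O(1/k)\}$. For $a>1$, the class contains, for a suitable $M$, every covariance with a strictly positive continuous spectral density and
$$\rho(k-1)-2\rho(k)+\rho(k+1)=\lambda a(a+1)k^{-a-2}\{1+O(1/k)\}.$$
To see this, define $\lambda\nu_s/s$ as the second difference for large $s$, and put $\nu_s=0$ otherwise. The spectral density of this tail is uniformly small, so the finite-range remainder has a positive spectral density.

### 3.2 Rate of mixing

Our first result identifies the exponent of the mixing coefficients. Its proof is in Appendix B.

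**Theorem 2.** *Assume (A) with $a>1/2$.*

*(i) For every $\varepsilon>0$ there is $c>0$ such that $\alpha(r)\ge c\,r^{1-2a-\varepsilon}$ for all $r\ge1$.*

*(ii) There is $c_0=c_0(M,b,N)>0$ with the following property. If $a>1$, or if $a\le1$ and $\lambda^2\le c_0(2a-1)^3$, then $\beta(r)\le Cr^{1-2a}$. The same bound holds with $U_k$ replaced by any fixed even function of $Z_k$.*

**Remark 1.** The data mix more slowly. Two sums of $r$ consecutive variables, separated by a gap $r$, have correlation of order $r^{1-a}$ if $a>1$, and of order one if $a<1$. For Gaussian sequences the strong mixing coefficient is at least $1/(2\pi)$ times any such correlation (Kolmogorov and Rozanov, 1960). Hence, for $1<a\le2$, condition (C2′) holds for the statistics but fails for the data.

### 3.3 Failure of mixing

Some restriction on $\lambda$ in Theorem 2(ii) is necessary. The next theorem is proved in Appendix C.

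**Theorem 3.** *There is $c_1=c_1(M,b,N)>0$ such that, under (A), if $a\le1/2+c_1\lambda^2$, then $\alpha(r)$ does not tend to zero.*

The mechanism is as follows. Suppose that a statistic computed on a window has a small correlation $u$ with the square of the slowly varying part of the data. Averaging over a window $R$ times longer changes $\log u$ by $-\{a-\tfrac12+O(u^2)\}\log R$. Products of statistics from distant subwindows carry additional information, which raises $\log u$ by a multiple of $u^2\log R$. The constants favor the products, so the correlation can be kept at level $u$ on all scales when $a-1/2\le u^2$.

**Corollary 1.** *Under (A), conditions (C1′) and (C2′) hold together if and only if $a>1$.*

*Proof.* If $a>1$, apply Theorem 2(ii) and take $\delta$ large. If $1/2<a\le1$, Theorem 2(i) shows that the series in (C2′) diverges for every $\delta$. If $a\le1/2$, Theorem 3 shows that (C1′) fails. ∎

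**Remark 2.** The conclusion of Theorem 1 holds for every $a>1/2$, by Theorem 4 of Arcones (1994). Theorem 3 therefore exhibits covariances for which BILT is asymptotically normal although its summands do not mix at any rate.

## 4 Examples

### 4.1 Fractional Gaussian noise

Let $\rho(k)=\tfrac12(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H})$ with $1/2<H\le3/4$. Then (A) holds for a single $M$, with $a=2-2H$ and $\lambda=H(2H-1)$. Indeed, $\lambda\nu_s/s$ is the second difference of $\rho$ at $s\ge2$, and $\rho_0$ is white noise of variance $1-2\rho(1)+\rho(2)\in[0.44,1]$.

**Corollary 2.** *There are $1/2<H_*\le H^*<3/4$, depending on $b$ and $N$, such that the block statistics satisfy $\beta(r)=O(r^{4H-3})$ for $1/2<H<H_*$, and are not strongly mixing for $H^*<H\le3/4$. The same holds, with absolute constants $H_*,H^*$, for the squares of a single fractional Gaussian noise.*

*Proof.* We have $(a,\lambda)\to(1,0)$ as $H\downarrow1/2$, and $(a,\lambda)\to(1/2,3/8)$ as $H\uparrow3/4$. Theorems 2 and 3 give the first statement.

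For the squares, take $b=1$ and $N=4$. Theorem 2(ii) applies to the square of one entry of $Z_k$. If the squared noise were strongly mixing, three independent copies of it would be jointly strongly mixing (Bradley, 2005, Section 5). Since $U_k$ is a function of the squared entries of $Z_k$, Theorem 3 rules this out near $H=3/4$. ∎

### 4.2 A transition in the amplitude

Let $\rho(k)=\mathbb 1\{k=0\}+\lambda(1+|k|)^{-a}$ with $0<\lambda\le1$ and $1/2\le a\le1$. Again (A) holds for a single $M$. Fix $a>1/2$ close enough to $1/2$. Then the block statistics are mixing for small $\lambda$ and are not mixing for $\lambda=1$. Since the statistics are scale invariant, adding enough white noise restores mixing without changing the decay exponent.

## 5 Conclusion

For the covariance class (A), the regularity conditions of BILT are equivalent to summability of the correlations. Strong mixing alone is more delicate. It depends on the amplitude of the correlations, and it can fail where the central limit theorem holds.

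We have not located the whole boundary. For $1/2<a\le1$, our results leave (C1′) undecided when
$$c_0(2a-1)^3<\lambda^2<\frac{2a-1}{2c_1}.$$
We also do not prove that there is a single critical Hurst index, and our constants are not numerically useful. Another direction is to treat arrays indexed by two spatial coordinates.

## Appendix A. Auxiliary Lemmas

Constants in this appendix depend on $M,b,N,a$ and on a moment order $q$. They do not depend on $\lambda$, and they are uniform for $a\in[1/2,1]$.

Write $Z=Z^{(0)}+\sum_{s\ge2}Z^{(s)}$, where the independent components have row covariances $\rho_0(k)$ and $\lambda\nu_s(1-|k|/s)_+$. For an integer $L\ge M$, put
$$\psi_L=\sum_{s>L}Z^{(s)},\qquad \mathcal F_L=\sigma(Z^{(s)}:s>L),\qquad \mathbb E_L=\mathbb E(\,\cdot\mid\mathcal F_L).$$
The row covariance $\rho_L$ of $\psi_L$ satisfies
$$0\le\rho_L(k)\le C\lambda(L+|k|)^{-a},\qquad \rho_L(k)=\lambda|k|^{-a}\{1+O(1/|k|)\}\quad(|k|\ge L).\tag{A.1}$$

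Let $h\ge M$, and let $I$ be an interval of at most $h$ variables. A random variable $G$ is *$h$-local on $I$* if it is a function of the restrictions to $I$ of $\psi_h$ and of the components with $s\le h$. It is *even* if negating all these arguments leaves it unchanged. Local variables on intervals at distance at least $L$ are conditionally independent given $\mathcal F_L$.

For $m\in\mathbb R^n$, let $G^m$ be obtained from $G$ by adding $m$ to every column of $\psi_h$. The *response* of $G$ is the $n\times n$ matrix
$$\Theta(G)=\tfrac12\nabla_m^2\,\mathbb E\,G^m\big|_{m=0}.$$
It does not depend on the choice of $h$, and it is unchanged by applying any $\mathbb E_L$ to $G$. For a symmetric matrix $\Theta$, define
$$W_I(\Theta,\psi)=\frac1{|I|}\sum_{i\in I}\big\{\psi(i)^\top\Theta\psi(i)-\mathbb E\,\psi(i)^\top\Theta\psi(i)\big\}.$$
Its response is $\Theta$, and
$$\operatorname{Cov}\{W_I(\Theta,\psi_L),W_{I'}(\Theta,\psi_L)\}=\frac{2\operatorname{tr}\Theta^2}{|I||I'|}\sum_{i\in I,\,i'\in I'}\rho_L(i-i')^2.\tag{A.2}$$

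**Lemma A.1.** *Let $G$ be centered, even and $h$-local on $I$, and let $q\ge2$. Put $a'=\min(a,1/2)$. For $L\ge C_qh$:*

*(a) $\|\mathbb E_LG\|_q\le C_q(h/L)^a\|G\|_2$.*

*(b) $\|\Theta(G)\|_F\le C\lambda^{-1}h^a\|G\|_2$.*

*(c) $\|\mathbb E_LG-W_I(\Theta(G),\psi_L)\|_q\le C_q(h/L)^{a+a'}\|G\|_2$.*

*(d) If $G'$ is the translate of $G$ by $xh$, for an integer $x\ge C$, then*
$$\operatorname{Cov}(G,G')=2x^{-2a}\big\{\|\lambda h^{-a}\Theta(G)\|_F^2+O(x^{-a'})\|G\|_2^2\big\}.$$

*Proof.* For (a)–(c), conditioning on $\mathcal F_h$ lets us assume $G=g(\psi_h|_I)$. For $|k|<h<s$,
$$1-|k|/s=(1-h/s)+(h/s)(1-|k|/h).$$
Hence, for $L\ge h$, the covariance of $\psi_L|_I$ is $\Gamma_L=\Gamma_L'+\Gamma_L''$, where
$$\Gamma_L'=c_L\,I_n\otimes\mathbf 1\mathbf 1^\top,\qquad \Gamma_L''=d_L\,I_n\otimes(1-|i-i'|/h)_{i,i'\in I}.$$
Assumption (A) gives $c_L\le C\lambda L^{-a}$, $d_L\le C\lambda hL^{-a-1}$ and $c_h,d_h\ge c\lambda h^{-a}$. Therefore
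$$\Gamma_L'\preceq C(h/L)^a\,\Gamma_h,\qquad \Gamma_L''\preceq C(h/L)^{a+1}\,\Gamma_h .$$

The operator $\mathbb E_L$ replaces $\psi_h$ by $\psi_L$ in each Wick polynomial. It thus shrinks the $L^2$ norm of the $d$th Wiener chaos by a factor at most $\{C(h/L)^a\}^{d/2}$. On that chaos, $\|\cdot\|_q\le(q-1)^{d/2}\|\cdot\|_2$ (Janson, 1997, Chapter 5). Only even $d\ge2$ occur, which proves (a). It also shows that the terms with $d\ge4$ contribute $O((h/L)^{2a})\|G\|_2$.

The second chaos of $G$ is the centered quadratic form with matrix $\mathcal H/2$, where $\mathcal H=\mathbb E\nabla^2g$ in the weak sense. It satisfies $\operatorname{tr}(\mathcal H\Gamma_h\mathcal H\Gamma_h)\le2\|G\|_2^2$. Moreover,
$$\operatorname{tr}(\mathcal H\Gamma_L'\mathcal H\Gamma_L')=4c_L^2\|\Theta(G)\|_F^2.$$
Taking $L=h$ proves (b).

For (c), subtract $W_I(\Theta(G),\psi_h)$ from $G$. Its norm is $O(\|G\|_2)$ by (b), so we may assume $\Theta(G)=0$. The last display then vanishes. Consequently $\operatorname{tr}(\mathcal H\Gamma_L\mathcal H\Gamma_L)\le C(h/L)^{2a+1}\|G\|_2^2$, which proves (c).

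For (d), take $L=(x-1)h$. Conditional independence gives $\operatorname{Cov}(G,G')=\mathbb E(\mathbb E_LG\cdot\mathbb E_LG')$. Now apply (a)–(c), (A.1) and (A.2). ∎

**Lemma A.2.** *Let $G_1,\dots,G_m$ be centered, even and $h$-local on consecutive intervals of length $h$. Put $\Lambda_m=\sum_{0\le j\le\log_2m}2^{j(1/2-a)}$. For $q\ge2$,*
$$\Big\|\sum_iG_i\Big\|_q\le C_q\Big\{\sqrt m\,\Lambda_m\max_i\|G_i\|_{\min(q,4)}+m^{1/q}\max_i\|G_i\|_q\Big\}.$$

*Proof.* Let $L_j=2^jL_0$, where $L_0$ is a sufficiently large constant multiple of $h$. Given $\mathcal F_{L_0}$, the variables $G_i-\mathbb E_{L_0}G_i$ split into boundedly many independent centered families. Also
$$\|\mathbb E_{L_0}G_i^2\|_{q/2}\le C\|G_i\|^2_{\min(q,4)},$$
by Jensen's inequality if $q\le4$ and by Lemma A.1(a) otherwise. Rosenthal's inequality, applied conditionally, bounds their sum as claimed.

For $2^j\le m$, the differences $\mathbb E_{L_j}G_i-\mathbb E_{L_{j+1}}G_i$ have $L^q$ norm at most $C2^{-ja}\|G_i\|_2$. Given $\mathcal F_{L_{j+1}}$, they split into $O(2^j)$ independent centered families, each of size $O(m2^{-j})$. By the Marcinkiewicz–Zygmund inequality, their sum has norm at most $C\sqrt m\,2^{j(1/2-a)}\max_i\|G_i\|_2$. At the first $j$ with $2^j>m$, the remaining sum $\sum_i\mathbb E_{L_j}G_i$ has norm at most $Cm^{1-a}\max_i\|G_i\|_2$. Adding these bounds finishes the proof. ∎

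**Lemma A.3.** *The response of a local function of $(U_k)$ has the form $\operatorname{diag}(\theta_1,\theta_2,\dots,\theta_2)$. For $\xi_k$, we have $\theta_1\ge c>0$ and $\theta_2=-\theta_1/(n-1)$.*

*Proof.* The statistics are unchanged by negating the first row of $Z$, and by orthogonal transformations of the other rows. This gives the stated form.

Let $\Sigma_b$ be the covariance matrix of one block. If $m=(m_1,0,\dots,0)$, then $\xi_k^m$ is noncentral beta. Its mean is $\mathbb E\{(b+2J)/(n+2J)\}$, where $J$ is Poisson with mean $m_1^2\,\mathbf 1^\top\Sigma_b^{-1}\mathbf 1/2$. Hence
$$\theta_1=\frac12\Big(\frac{b+2}{n+2}-\frac bn\Big)\mathbf 1^\top\Sigma_b^{-1}\mathbf 1\ge c.$$
Taking $m\sim N(0,tI_n)$ only changes the block covariance, and the null law of $\xi_k$ does not depend on that covariance. Differentiating at $t=0$ gives $\operatorname{tr}\Theta(\xi_k)=0$. ∎

## Appendix B. Proof of Theorem 2

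### B.1 Lower bound

Let $G_i$ be the sum of $\xi_k-\mathbb E\xi_k$ over the blocks in $((i-1)M,iM]$. Put $S=\sum_{i=1}^mG_i$ and $S'=\sum_{i=2m+1}^{3m}G_i$. By Lemmas A.1(d) and A.3, $\operatorname{Cov}(S,S')\ge cm^{2-2a}$ for large $m$.

For $q>2$, Corollary A.2 of Hall and Heyde (1980) gives $|\operatorname{Cov}(S,S')|\le8\alpha(m)^{1-2/q}\|S\|_q\|S'\|_q$. With Lemma A.2, this yields
$$\alpha(m)^{1-2/q}\ge c_q\,m^{1-2a}\Lambda_m^{-2}.\tag{B.1}$$
If $a>1/2$, then $\Lambda_m$ is bounded, and taking $q$ large proves (i).

### B.2 Reduction to the recovery of signs

Fix finite sets of blocks $\mathcal P\subset(-\infty,0]$ and $\mathcal Q\subset[r,\infty)$. Let $\Sigma_{kl}$ be the cross-covariance of the vectorized blocks $Z_k$ and $Z_l$. Let $\Sigma^t$ be the covariance of $(Z_k)_{k\in\mathcal P\cup\mathcal Q}$ after all covariances between $\mathcal P$ and $\mathcal Q$ are multiplied by $t\in[0,1]$.

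Put $\eta=1/(2M)$, so that $\Sigma^t\succeq2\eta I$. Let $Z^t\sim N(0,\Sigma^t-\eta I)$ have density $\varphi_t$. For a vector of signs $\sigma$, write $\sigma z=(\sigma_kz_k)_k$, and define
$$m_{kl}(z)=\frac{\sum_\sigma\sigma_k\sigma_l\,\varphi_t(\sigma z)}{\sum_\sigma\varphi_t(\sigma z)}.$$

**Lemma B.1.** *If $F$ takes values in $[0,1]$ and is even in each block, its expectations under $N(0,\Sigma^1)$ and $N(0,\Sigma^0)$ differ by at most*
$$\frac1\eta\sup_t\Big\{\sum_{k\in\mathcal P,\,l\in\mathcal Q}\|\Sigma_{kl}\|_F^2\;\mathbb E\,m_{kl}(Z^t)^2\Big\}^{1/2}.$$

*Proof.* Let $V$ be standard Gaussian and put $\bar F(z)=\mathbb EF(z+\sqrt\eta V)$. This function is smooth and even in each block. We have
$$\partial_i\partial_j\bar F(z)=\eta^{-1}\,\mathbb E\{(V_iV_j-\delta_{ij})F(z+\sqrt\eta V)\},$$
so Bessel's inequality gives $\|\nabla^2\bar F(z)\|_F^2\le2/\eta^2$.

The expectation of $F$ under $N(0,\Sigma^t)$ is $\mathbb E\bar F(Z^t)$. By Gaussian interpolation, its derivative in $t$ is
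$$\sum_{k\in\mathcal P,\,l\in\mathcal Q}\mathbb E\langle\Sigma_{kl},\nabla_k\nabla_l\bar F(Z^t)\rangle.$$
Replacing $z$ by $\sigma z$ multiplies $\nabla_k\nabla_l\bar F(z)$ by $\sigma_k\sigma_l$. Averaging over $\sigma$ therefore gives
$$\mathbb E\,\nabla_k\nabla_l\bar F(Z^t)=\mathbb E\{m_{kl}(Z^t)\nabla_k\nabla_l\bar F(Z^t)\}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

### B.3 A percolation bound

**Lemma B.2.** *Under the hypotheses of Theorem 2(ii), $\mathbb E\,m_{kl}(Z^t)^2\le C|k-l|^{-2a}$, uniformly in $t$, $\mathcal P$ and $\mathcal Q$.*

*Proof.* **Step 1: pieces.** By the Fejér–Riesz theorem, $Z^{(0)}$ is white noise of variance $2\eta$ plus an independent moving average of $M$ innovations. Each $Z^{(s)}$ is a moving sum of $s$ innovations.

Group the innovations of the first moving average into intervals of length $M$, and call their contributions *pieces of level $0$*. For $j\ge1$, group the innovations of all $Z^{(s)}$ with $2^{j-1}<s\le2^j$ into intervals of length $2^j$, obtaining *pieces of level $j$*. Multiply the cross-covariances of each piece by $t$. Then
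$$Z^t\overset d=\sqrt\eta\,V+\sum_w\Psi^w,$$
with independent centered Gaussian pieces $\Psi^w$ that have three properties:

- A piece of level $j$ vanishes outside an interval $I_w$ of at most $C2^j$ blocks.
- Each block lies in at most $C$ such intervals per level.
- $\mathbb E\|\Psi_k^w\|^2$ is at most $C$ at level $0$, and at most $C\lambda2^{-ja}$ at level $j\ge1$.

Put $d=|k-l|$ and $j^*=\lceil\log_2d\rceil$. Take $\epsilon=\min\{(a-1)/2,1\}$ if $a>1$, and $\epsilon=(2a-1)/4$ otherwise. Set
$$\eta_0=c,\qquad \eta_j=c\epsilon\,(2^{-\epsilon j}+2^{-\epsilon|j-j^*|})\quad(j\ge1).$$
Choose $c$ so small that, for each block, these variances sum to at most $\eta$ over the pieces containing it.

**Step 2: comparison with percolation.** Let $\sigma_y$ and $\zeta_w$ be independent uniform signs attached to the blocks and the pieces. Reveal all $\Psi^w$. For each piece $w$ of level $j$ and each block $y\in I_w\cap(\mathcal P\cup\mathcal Q)$, also reveal
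$$\sigma_y\zeta_w\Psi^w_y+\sqrt{\eta_j}\,V_{w,y},$$
where the $V_{w,y}$ are independent standard Gaussian arrays.

Summing over $w$ and adding independent white noise produces an array that has, jointly with $\sigma$, the law of $\sigma Z^t$. The posterior mean of $\sigma_k\sigma_l$ given this array is $m_{kl}$, and $m_{kl}^2$ is invariant under sign changes. Hence $\mathbb E\,m_{kl}(Z^t)^2$ is at most the mean square of the posterior mean of $\sigma_k\sigma_l$ given everything revealed. By martingale convergence, it suffices to bound this quantity when the noisy observations come from finitely many levels.

We use Theorem 3.6 of Abbe and Boix-Adserà (2020) in the following form. Suppose the vertices of a finite graph carry independent uniform signs. On each edge $e$, observe $\sqrt{x_e}$ times the product of its two signs, plus an independent standard normal $\mathcal N$. Then the mean square of the posterior mean of a product of two signs is at most the probability that the two vertices are connected, when edges are opened independently with probabilities $\pi(x_e)=\mathbb E\tanh^2(x_e+\sqrt{x_e}\,\mathcal N)$.

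Apply this conditionally on the pieces, with $x_{w,y}=\|\Psi^w_y\|^2/\eta_j$. The function $\pi$ is continuous and less than one, and $\pi(x)\le\min(1,x+x^2)\le2x$. Let $O_w$ be the set of blocks joined to $w$ by an open edge. Unconditionally, these sets are independent, and
$$\mathbb P(O_w=\varnothing)\ge c_j>0,\qquad \mathbb P(y,y'\in O_w)\le C\lambda^22^{-2ja}\eta_j^{-2}\quad(y\ne y',\ j\ge1).\tag{B.2}$$
Here $c_j$ does not depend on $j^*$, $t$, $\mathcal P$ or $\mathcal Q$.

**Step 3: connection probabilities.** Call a piece *short* if its level is at most $J$, and *long* otherwise. Take $J=0$ if $a\le1$.

The probability that no short piece joins the two sides of a given gap between blocks is at least a constant $c>0$. For $J=0$ this follows from the first bound in (B.2). For $a>1$, a piece of level $j$ bridges the gap with probability at most $\min\{1-c_j,\,C2^{-j(2a-2-2\epsilon)}\}$. The second bound is summable, so $c$ does not depend on $J$.

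Gaps at distance $C2^J$ involve different short pieces. Thus two blocks at displacement $x$ are connected through short pieces with probability at most
$$g(x)=C\exp(-c|x|2^{-J}).$$
By (B.2), two distinct blocks at displacement $x$ share a long piece with probability at most
$$f(x)=C\lambda^2\sum_{j>J}2^{-2ja}\eta_j^{-2}\,\mathbb 1\{|x|\le C2^j\}.$$
The first term in $\eta_j$ gives
$$\|g\|_1\|f\|_1\le C\lambda^2\epsilon^{-2}\,2^J\sum_{j>J}2^{j(1-2a+2\epsilon)}.$$
If $a>1$, this is at most $1/2$ for a large fixed $J$. If $a\le1$, it is at most $C\lambda^2(2a-1)^{-3}$ with $C=C(M,b,N)$, hence at most $1/2$ when $c_0$ is small. The second term in $\eta_j$ gives, for every $v\ge1$,
$$\sup_{|x|\ge d/v}\{f(x)+g(x)\}\le Cv^{2a+2\epsilon}d^{-2a}.$$

A self-avoiding open path from $k$ to $l$ alternates between stretches of short pieces and single long pieces, and it uses each piece at most once. The van den Berg–Kesten–Reimer inequality (Reimer, 2000) says that the probability of disjoint occurrence on a finite product space is at most the product of the probabilities. The connection probability is therefore at most
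$$\sum_{v\ge0}\{g*(f*g)^{*v}\}(l-k).$$
In the $v$th term, one of the $2v+1$ steps has length at least $d/(2v+1)$. That term is thus at most $C(2v+1)^{1+2a+2\epsilon}2^{-v}d^{-2a}$. Summing over $v$ proves the lemma. ∎

*Proof of Theorem 2(ii).* We have $\|\Sigma_{kl}\|_F\le C|k-l|^{-a}$. Apply Lemmas B.1 and B.2, and take the supremum over $F$, $\mathcal P$ and $\mathcal Q$. This gives
$$\beta(r)^2\le C\sum_{k\le0,\ l\ge r}(l-k)^{-4a}\le Cr^{2-4a}.$$
The argument used only that $U_k$ is even in $Z_k$. ∎

## Appendix C. Proof of Theorem 3

If $a<1/2$, then $\Lambda_m\le Cm^{1/2-a}$, and (B.1) proves the theorem. This is essentially Rosenblatt's argument.

For the remaining range, let $u>0$ be small and assume $1/2\le a\le1/2+u^2$. Put
$$T=\lceil\log^2(1/u)\rceil,\qquad R=2^T,\qquad B=u^{-1/100},$$
and let $\gamma$ be the largest power of two not exceeding $u^8$. We write $\tilde O(x)$ for a quantity bounded by $CT^Cx$.

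All estimates hold for $u\le u_0(M,b,N)$, and $o(1)$ refers to $u\to0$. They are uniform in $\lambda$, in $a$, and in the scale $\ell\in\{MR,MR^2,\dots\}$. Note that $\Lambda_m\le T+1$ for $m\le R$, and that $R^{a-1/2}$ and $\gamma^{1-2a}$ tend to one. Every fixed negative power of $R$ is smaller than every fixed power of $u$.

Call a matrix *admissible* if it equals $u\operatorname{diag}(1,x,\dots,x)$ with $|x|\le x_0:=\{2(n-1)\}^{-1/2}$. Since $n\ge3$, we have $1/(n-1)\le x_0\le1/2$. An admissible $\Theta_0$ satisfies $\operatorname{tr}\Theta_0^2\le\frac32u^2$.

Call $F$ *good at scale $\ell$* if the following hold:

- $F$ is a centered function of the $U_k$ whose blocks lie in $[1,(1-\gamma)\ell]$.
- $|F|\le B$ and $\|F\|_2\le1$.
- For some admissible $\Theta_0$,
$$\big\|\mathbb E_{\gamma\ell}F-W_{[1,\ell]}(\lambda^{-1}\ell^a\Theta_0,\psi_{\gamma\ell})\big\|_4\le u^4.\tag{C.1}$$

By Lemma A.1(b), a good variable satisfies
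$$\lambda\ell^{-a}\Theta(F)=\Theta_0+O(u^4).\tag{C.2}$$

### C.1 Truncation

**Lemma C.1.** *Let $h\le2R^{-1/10}\ell$ be a multiple of $M$ that divides $(1-\gamma)\ell$. Let $G$ be a centered function of the $U_k$ with blocks in $[1,h]$. Let $S$ be the sum of the consecutive translates of $G$ that fill $[1,(1-\gamma)\ell]$. Suppose that $\lambda\ell^{-a}\Theta(S)$ is admissible and that, for $q=10^4$,*
$$\|G\|_2\le B^3(h/\ell)^{1/2},\qquad \|S\|_2\le1,\qquad \|S\|_q=O(B^{2/3}).$$
*Then a good variable exists at scale $\ell$.*

*Proof.* Clip $S$ at $\pm B/2$ and center the result, obtaining $F$. Then $|F|\le B$ and $\|F\|_2\le1$. Moreover,
$$\|F-S\|_4^4\le C\,\mathbb E|S|^q\,B^{4-q}=O(B^{4-q/3})=O(u^{32}).$$

Apply Lemma A.1(c) with $L=\gamma\ell$ to each of the at most $\ell/h$ translates of $G$. Since $a+a'\ge1$, we obtain
$$\big\|\mathbb E_{\gamma\ell}S-W_{[1,(1-\gamma)\ell]}(\Theta(S),\psi_{\gamma\ell})\big\|_4\le C\gamma^{-1}B^3R^{-1/20}.$$
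By (A.1), the variable $W_I(\Theta(S),\psi_{\gamma\ell})$ has $L^4$ norm $O(u\gamma^{-a})$ for every $I$. Enlarging the interval to $[1,\ell]$ therefore changes it by $O(u\gamma^{1-a})=O(u^5)$. These bounds give (C.1). ∎

### C.2 The renormalization step

**Lemma C.2.** *If a good variable exists at scale $\ell$, then one exists at scale $R\ell$.*

*Proof.* Let $F$ be good at scale $\ell$, and let $F_i$ be its translate by $(i-1)\ell$, for $1\le i\le(1-\gamma)R$. For any array indexed by $i$ and any set $D$ of indices, a subscript $D$ denotes the sum over $D$.

Let $\mathcal J$ be the set of integers in $[T/10,\,9T/10]$. For $j\in\mathcal J$, partition the indices into dyadic intervals $D$ of length $2^{j+1}$, with halves $D^-$ and $D^+$. Define
$$Q=\sum_{j\in\mathcal J}2^{-j/2}\sum_DF_{D^-}F_{D^+},\qquad S=R^{-1/2}\Big\{\sum_iF_i+4u(Q-\mathbb EQ)\Big\}.$$

Write $F_i=\mu_i+\varepsilon_i$, where $\mu_i=\mathbb E_{\gamma\ell}F_i$. Because of the gaps between the supports, the $\varepsilon_i$ are conditionally independent and centered given $\mathcal F_{\gamma\ell}$. Their conditional variances $v_i$ satisfy $0\le v_i\le B^2$ and $\mathbb Ev_i\le1$.

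By (C.1), $\mu_i=W_i+e_i$, where $W_i$ is the translated quadratic term and $\|e_i\|_4\le u^4$. By (A.1) and (A.2), $\|W_i\|_4=\tilde O(u)$. All these variables are even and $\ell$-local. For an interval $D$, Lemma A.2 therefore gives
$$\|\mu_D\|_4+\|W_D\|_4=\tilde O(u|D|^{1/2}),\quad \|e_D\|_4=\tilde O(u^4|D|^{1/2}),\quad \|v_D-\mathbb Ev_D\|_2=\tilde O(B^2|D|^{1/2}).\tag{C.3}$$

**Step 1: variance.** Split $Q=Q_0+Q_1+Q_2$ according to the degree in the $\varepsilon_i$. The parts of $S$ of degrees $0$, $1$ and $2$ are orthogonal.

*Degree two.* Different intervals $D$ involve disjoint sets of pairs of indices, so their terms are orthogonal. By (C.3) and $j\ge T/10$,
$$\mathbb E(\varepsilon_{D^-}\varepsilon_{D^+})^2=\mathbb E\,v_{D^-}v_{D^+}\le4^j\{1+o(1)\}.$$
Hence $\mathbb EQ_2^2\le\{1+o(1)\}R|\mathcal J|/2$. The contribution to $\mathbb ES^2$ is at most $\{6.4+o(1)\}u^2T$.

*Degree one.* We have $\mathbb E(\sum_i\varepsilon_i)^2\le R$. Orthogonality within each level and (C.3) give $\|Q_1\|_2=\tilde O(Bu\sqrt R)$. Since the $\mu_i$ are centered, (C.3) also gives
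$$\mathbb E\Big(Q_1\sum_i\varepsilon_i\Big)=\sum_j2^{-j/2}\sum_D\mathbb E(v_{D^-}\mu_{D^+}+\mu_{D^-}v_{D^+})=\tilde O(B^2uR^{19/20}).$$
The contribution is at most $1+O(u^3)$.

*Degree zero.* By (C.3), $\|\mu_{D^-}\mu_{D^+}\|_2=\tilde O(2^ju^2)$. Lemma A.2 with $h=2^{j+1}\ell$ then yields $\|Q_0-\mathbb EQ_0\|_2=\tilde O(u^2\sqrt R)$. Also $\|\sum_ie_i\|_2=\tilde O(u^4\sqrt R)$. Finally, (A.1) gives
$$\sum_{|k|\le R\ell}\rho_{\gamma\ell}(k)^2\le\lambda^2\ell^{1-2a}\{2\log R+O(\log(1/\gamma))\},$$
and $\log(1/\gamma)=O(\sqrt T)$. By (A.2) and admissibility,
$$\operatorname{Var}\sum_iW_i\le\{6\log2+o(1)\}u^2TR.$$
The contribution is at most $\{6\log2+o(1)\}u^2T$.

Adding the three contributions, we obtain
$$\|S\|_2^2\le1+10.6\,u^2T.\tag{C.4}$$

**Step 2: response.** By conditional independence, $F_{D^-}F_{D^+}$ has the same response as $\mu_{D^-}\mu_{D^+}$. Replacing $\mu$ by $W$ changes this product by $\tilde O(2^ju^5)$ in $L^2$. By Lemma A.1(b), it changes $\lambda\ell^{-a}$ times the response by $\tilde O(2^{3j/2}u^5)$.

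Put $\widehat\Theta=\lambda^{-1}\ell^a\Theta_0$. A shift by $m$ adds to $W_{D^\pm}$ the quantity
$$2\ell^{-1}\sum_ym^\top\widehat\Theta\,\psi_{\gamma\ell}(y)+2^jm^\top\widehat\Theta m,$$
where $y$ runs over the $2^j\ell$ variables of that half. Since $W_{D^\pm}$ is centered,
$$\Theta(W_{D^-}W_{D^+})=4\widehat\Theta^2\ell^{-2}\sum_{y,y'}\rho_{\gamma\ell}(y-y'),$$
with $y$ and $y'$ in opposite halves. By (A.1), the double sum is $\lambda(2^j\ell)^{2-a}\{\kappa_0+o(1)\}$, where
$$\kappa_0=\int_0^1\!\!\int_0^1(y+y')^{-1/2}\,dy\,dy'=\tfrac83(\sqrt2-1)>1.104.$$
Summing over $D$ and $j$ gives
$$\lambda\ell^{-a}\Theta(Q)=\{1.6\kappa_0+o(1)\}TR\,\Theta_0^2+\tilde O(Ru^5),$$
where the $o(1)$ term is a scalar. Together with (C.2), this shows
$$\lambda(R\ell)^{-a}\Theta(S)=R^{1/2-a}\big\{\Theta_0+(\kappa/u)\Theta_0^2+O(u^4)\big\},\qquad \kappa=\{6.4\kappa_0+o(1)\}u^2T.$$

By Lemma A.3, the left side equals $u'\operatorname{diag}(1,x',\dots,x')$ for some $u'$ and $x'$. Since $R^{1-2a}\ge1-2u^2T\log2$,
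$$(u'/u)^2\ge1+\{12.8\kappa_0-2\log2+o(1)\}u^2T\ge1+12.7\,u^2T.\tag{C.5}$$
Since $|x|\le x_0\le1/2$ and $u^3=o(\kappa)$,
$$|x'|\le x_0\,\frac{1+\kappa/2}{1+\kappa}+O(u^3)\le x_0.$$
Thus the rescaled variable $(u/u')S$ has an admissible normalized response at scale $R\ell$. By (C.4) and (C.5), its $L^2$ norm is at most one.

**Step 3: moments.** Let $q=10^4$. Since $\|F\|_4\le B^{1/2}$, Lemma A.2 gives $\|\sum_iF_i\|_q=\tilde O(B^{1/2}\sqrt R)$. It also gives $\|F_{D^-}F_{D^+}\|_q=\tilde O(B^22^j)$. A second application yields $\|Q-\mathbb EQ\|_q=\tilde O(B^2\sqrt R)$. Hence $\|S\|_q=\tilde O(B^{1/2})$.

Let $h=2^{\max\mathcal J+1}\ell$. Then $S$ is the sum of consecutive translates of one centered function of the statistics in $[1,h]$. The same estimates bound the $L^2$ norm of that function by $\tilde O(B^2)\{h/(R\ell)\}^{1/2}$. Lemma C.1 therefore applies to $(u/u')S$ at scale $R\ell$. ∎

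### C.3 The first scale and the conclusion

Take $u=c_*\lambda$, where $c_*=c_*(M,b,N)$ is small, and set $c_1=c_*^2$. With $G_i$ as in Section B.1, let
$$\ell=MR,\qquad S=R^{-1/2}\sum_{i\le(1-\gamma)R}G_i.$$
By Lemma A.3, $\lambda\ell^{-a}\Theta(S)=u'\operatorname{diag}(1,x,\dots,x)$ with $u'\ge c\lambda$ and $x=-1/(n-1)$.

For $|i-i'|\ge2$, the canonical correlations between the data in the $i$th and $i'$th intervals are at most $C\lambda|i-i'|^{-a}$. The $G_i$ are bounded and have no first chaos, so $|\operatorname{Cov}(G_i,G_{i'})|\le C\lambda^2|i-i'|^{-2a}$. Consequently,
$$\|(u/u')S\|_2^2\le Cc_*^2(1+\lambda^2T)=C(c_*^2+u^2T)\le1.$$
Lemma A.2 gives $\|S\|_q=\tilde O(1)$. Lemma C.1, with $h=M$, now produces a good variable at scale $MR$. By Lemma C.2, a good variable exists at every scale $\ell=MR^j$.

Let $F$ be good at scale $\ell$, and let $F'$ be its translate by $x\ell$. By (C.2) and Lemma A.1(d), there is an integer $x\ge2$, independent of $\ell$, such that
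$$\operatorname{Cov}(F,F')\ge x^{-2a}u^2/4.$$
On the other hand, $|F|\le B$ implies $|\operatorname{Cov}(F,F')|\le4B^2\alpha(\ell/b)$ (Hall and Heyde, 1980, Theorem A.5). Hence
$$\alpha(MR^j/b)\ge\frac{x^{-2a}u^2}{16B^2}>0\qquad\text{for every }j\ge1,$$
and $\alpha(r)$ does not tend to zero. ∎
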